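\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem*{example*}{Example}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pbar}{\bar{\mathbb{P}}_n}
\newcommand{\Phat}{\hat{\mathbb{P}}_n}
\newcommand{\Ptil}{\tilde{\mathbb{P}}_n}
\newcommand{\lp}{\lesssim_{\mathbb{P}}}
\newcommand{\orc}{\theta_{\mathrm{oracle}}}

\begin{document}

\title{A Short Proof of the Oracle Bound for Three-way Cross-Fitting
and Pseudo-Outcome Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{FF} bound the distance between a cross-fit pseudo-outcome regression
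and an oracle that knows the nuisance functions. Their theorem covers
conditional treatment effects and other conditional linear functionals, under
both 2-way and 3-way cross-fitting. We prove it from two short lemmas and the
matrix Chernoff inequality. The main observation is that the noise in a series
estimate is spread evenly over its coefficients, and the final regression
measures this noise in only as many directions as it has basis functions.

The same argument removes a positive semi-definiteness assumption, allows
nuisance bases that are not local, and sharpens one term of the 3-way bound.
Like the original proof, it uses the Riesz identity conditionally on the
personalization variables. We show by example that the unconditional identity
is not enough.
\end{abstract}

\section{Introduction}

Conditional effects describe how the benefit of a treatment varies from one
person to another. A common way to estimate them is to build a doubly robust
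\emph{pseudo-outcome} from two estimated nuisance functions, and then to
regress it on the covariates of interest (see, e.g., \citealp{SC,Kennedy}).
The natural benchmark is an \emph{oracle}, which runs the same regression with
the true nuisance functions.

The distance to this benchmark depends on how the data are split. In 2-way
\emph{cross-fitting} (CF), both nuisance functions are learned from one sample
and the regression is run on another. In 3-way CF, each nuisance function has
its own sample. \citet{NR} introduced the second scheme for unconditional
estimands, and showed that it avoids a bias of order $k/n$ when the nuisance
estimates use $k$ series terms. \citet{MM} and \citet{MBKW} give further
analyses for the expected conditional covariance, which is also unconditional.
\citet{Kennedy} uses the scheme for conditional effects in a different
estimator, the lp-R-learner.

\citet{FF}, henceforth FF, carry the estimator of \citeauthor{NR} over to
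conditional linear functionals. Their main result (their Theorem 1) bounds its
error relative to the oracle, and theirs is the only proof of this result that
we know of. It uses eleven lemmas. It combines uniform and pointwise bounds for
spline fits, covariances between predictions, moments of a randomly weighted
Gram matrix and of its square, and a joint expansion of two inverse Gram
matrices.

Here we give a proof that needs none of these four steps. One lemma describes
the final regression, and one describes the nuisance errors. All three parts of
the theorem then follow from a single expansion.

Several ingredients come from earlier work. The expansion of a doubly robust
score is standard (e.g., \citealp{DML}). The separation of a series error into
sampling and approximation parts, the covariance bound for the sampling part,
and the comparison of an inverse Gram matrix with the identity are used by
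\citet{NR} and FF (see also \citealp{BCCK}). Studying the final regression
through its coefficient vector follows \citet{SC}, and our bound on the size of
its weights is that of FF. What we add is the inequality in
Lemma~\ref{lem:smoother}(c), which replaces most of the case analysis, and the
moment bound in Eq~\eqref{eq:vstat}, which gives the sharper rate.

\subsection{Intuition for the proof}

The difficult part of the error is the product of the two nuisance errors. Each
of them contains sampling noise, which has $k$ coefficients and variance of
order $1/n$ in every direction. Its total size is $\sqrt{k/n}$, and this is
what the Cauchy--Schwarz inequality charges for it.

Now multiply the noise by a function $g$, and regress the product on $r$ basis
functions. The fitted coefficients are $r$ linear measurements of the noise. If
$g$ is independent of the noise, then the measurements cannot line up with it,
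and the charge is only $\sqrt{r/n}$. This always applies when $g$ is a
nonrandom approximation error. Under 3-way CF, it also applies when $g$ is any
part of the other nuisance error. The covariance condition of \citet{MBKW}
plays a related role in the unconditional problem.

Sections~\ref{sec:notation}--\ref{sec:assumptions} give the notation,
estimands, estimator and assumptions. Section~\ref{sec:results} states the
results, and Appendix~\ref{app:main} contains the whole proof of the theorem.

\section{General notation}\label{sec:notation}

An observation $Z=(X,A,Y)$ consists of covariates $X\in\mathbb{R}^{d_X}$, a
binary exposure $A$ and a real outcome $Y$. The personalization variable
$C\in\mathbb{R}^{d_C}$ is a subvector of $X$. There are three samples
$\hat{\mathbf Z}$, $\tilde{\mathbf Z}$ and $\bar{\mathbf Z}$, each made of $n$
iid copies of $Z$, with sample averages $\Phat$, $\Ptil$ and $\Pbar$. The
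training data $\mathcal T=(\hat{\mathbf Z},\tilde{\mathbf Z})$ are independent
of $\bar{\mathbf Z}$. The two training samples are equal under 2-way CF and
independent under 3-way CF. As in FF, estimates are evaluated at a random
profile $\ddot C$, which is a copy of $C$ independent of all the data.

A \emph{random function} is a function of $z$ that may also depend on
$\mathcal T$, but not on $\bar{\mathbf Z}$ or $\ddot C$. We write
$\|g\|^2=\E[g(Z)^2]$, where the expectation is over both $\mathcal T$ and an
independent $Z$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive
semi-definite order. The symbol $\lesssim$ means $\le$ (or $\preceq$, for
matrices) up to a constant that does not depend on $n$, and $U_n\lp a_n$ means
$U_n=O_{\mathbb P}(a_n)$. A function is $s$-smooth if it differs at $x$ from
its Taylor polynomial of degree $\lfloor s\rfloor$ about $x'$ by at most a
constant times $|x-x'|^s$, for all $x$ and $x'$.

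\section{Estimands}

Let $J\in\{0,1\}$ be a known function of $A$, let
$\gamma_0(x)=\E(Y\mid X=x,J=1)$, and let $m(z,\gamma)$ be known and affine in
the function $\gamma$. The target is $\psi(\ddot C)$, where
$\psi(c)=\E[m(Z,\gamma_0)\mid C=c]$.

\begin{assumption}\label{as:riesz}
(Linear functionals) There is a function $\alpha_0$ such that, for every
square-integrable $\gamma$,
\begin{equation}\label{eq:riesz}
\E[m(Z,\gamma)-m(Z,0)\mid C]=\E[\alpha_0(X)J\gamma(X)\mid C].
\end{equation}
\end{assumption}

FF display this identity without the conditioning on $C$, but apply it with the
conditioning in their Appendix A.2. The conditional reading is the right one,
since the theorem is false under the unconditional reading
(Appendix~\ref{app:example}). In all of their examples, Eq~\eqref{eq:riesz}
holds even conditionally on $X$.

\begin{example*}
\textbf{(Conditional Covariance)} Take $J=1$ and
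$m(Z,\gamma)=A\{Y-\gamma(X)\}$. Then $\alpha_0(X)=-\E(A\mid X)$ and
$\psi(C)=\E[\mathrm{Cov}(A,Y\mid X)\mid C]$.
\end{example*}

\begin{example*}
\textbf{(Treatment Effects)} Take $m(Z,\gamma)=\gamma(X)$, with $J=A$ for the
treatment arm or $J=1-A$ for the control arm. Then
$\alpha_0(X)=1/\Pr(J=1\mid X)$. Under the usual identification conditions, the
difference $\tau$ between the two resulting functions $\psi$ is the conditional
average treatment effect.
\end{example*}

\section{Estimation procedure}

Let $q(x)$ be a basis of dimension $k=k_n$, and put $p=Jq(X)$. Let $v(z)$ be
the vector with entries $m(z,q_j)-m(z,0)$. With
$\hat\Sigma=\Phat(pp^\top)$ and $\tilde\Sigma=\Ptil(pp^\top)$, the nuisance
estimates are
\[
\hat\gamma(x)=q(x)^\top\hat\Sigma^{-1}\Phat(pY),\qquad
\tilde\alpha(x)=q(x)^\top\tilde\Sigma^{-1}\Ptil(v).
\]
The true and estimated pseudo-outcomes are\footnote{These are the definitions
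used in the proofs of FF. Their Eq (12) has a misprinted sign, and their Eq
(17) omits an inverse.}
\[
f_0=m(Z,\gamma_0)+\alpha_0J(Y-\gamma_0),\qquad
\hat f=m(Z,\hat\gamma)+\tilde\alpha J(Y-\hat\gamma).
\]
The final regression uses a basis $b(c)$ of dimension $r=r_n$. With
$\bar G=\Pbar(bb^\top)$ and $w(c)=b(\ddot C)^\top\bar G^{-1}b(c)$, the
estimator and the oracle are
\[
\hat\theta=\Pbar(w\hat f),\qquad \orc=\Pbar(wf_0).
\]
If a Gram matrix is singular, its pseudo-inverse may be used. This has
vanishing probability.

\section{Main Assumptions}\label{sec:assumptions}

The remaining conditions all follow from Assumptions 2--11 of FF, and we note
the source of each. Throughout, $\eta$ stands for either $\alpha$ or $\gamma$.

\begin{assumption}\label{as:approx}
(Approximation) There are $s_\alpha,s_\gamma>0$ such that
$\min_\delta\|p^\top\delta-J\eta_0\|\lesssim k^{-s_\eta/d_X}$ for
$\eta\in\{\alpha,\gamma\}$.
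\end{assumption}

In Assumptions 2 \& 3 of FF, $\eta_0$ is $s_\eta$-smooth, and $q$ spans the
piecewise polynomials of degree
$\max(\lfloor s_\alpha\rfloor,\lfloor s_\gamma\rfloor)$ on neighborhoods of
diameter $\lesssim k^{-1/d_X}$. Taking one Taylor polynomial in each
neighborhood gives Assumption~\ref{as:approx}.

\begin{assumption}\label{as:local}
(Local final regression) The support of $C$ is partitioned into neighborhoods,
each of probability $\lesssim1/r$. The span of $b$ consists of the functions
that are polynomials, up to a fixed degree, on each neighborhood.
\end{assumption}

This is the spline basis of their Assumptions 3 \& 4. As in their Lemma 6, the
pieces are fit separately.

\begin{assumption}\label{as:basis}
(Standardization and growth) We have $\E(pp^\top)=I$ and $\E(bb^\top)=I$, with
$\sup|q|^2\lesssim k$ and $\sup|b|^2\lesssim r$. Both $k$ and $r$ are less than
$n$, and $k\log k+r\log r=o(n)$.
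\end{assumption}

\begin{assumption}\label{as:moments}
(Moments) $\E(Y^2\mid A,X)\lesssim1$, $|J\alpha_0|\lesssim1$, and
$\E(vv^\top)\lesssim I$.
\end{assumption}

\begin{assumption}\label{as:cont}
(Positivity and continuity) $\Pr(J=1\mid X)\gtrsim1$, and
\[
\E\left[\{m(Z,\hat\gamma)-m(Z,\gamma_0)\}^2\mid\hat\gamma\right]
\lesssim\E\left[\{\hat\gamma(X)-\gamma_0(X)\}^2\mid\hat\gamma\right].
\]
\end{assumption}

These three come from their Assumptions 5 \& 7, 8 \& 10, and 6 \& 11,
respectively. We do not need their Assumption 9, that $\Pbar(wpp^\top)$ is
positive semi-definite with probability tending to one. That condition is
restrictive, because $w$ can be negative once $b$ has degree one or more.

\section{Main results}\label{sec:results}

The three bounds have the following terms in common:
\[
\Delta_n:=k^{-(s_\alpha+s_\gamma)/d_X}
+\frac{k^{-s_\alpha/d_X}+k^{-s_\gamma/d_X}}{\sqrt{n/r}}+\frac{\sqrt{kr}}{n}.
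\]

\begin{thm}\label{thm:main}
(Error relative to oracle) Let Assumptions~\ref{as:riesz}--\ref{as:cont} hold.
With either 2-way or 3-way CF,
\begin{equation}\label{eq:two}
\hat\theta-\orc\lp\Delta_n+\frac kn.
\end{equation}
With 3-way CF,
\begin{equation}\label{eq:three}
\hat\theta-\orc\lp\Delta_n+\frac{k^{1-s_\gamma/d_X}}{n}.
\end{equation}
With 3-way CF and $m(Z,\gamma)=A\{Y-\gamma(X)\}$ (the conditional
covariance),\footnote{The exposure need not be binary. The proof uses this only
for Eq~\eqref{eq:cov}, and only through $\E(A^2\mid X)\lesssim1$. For the
splines of FF, this is no extra condition. Assumption~\ref{as:moments} gives
$\E[A^2g(X)^2]\lesssim\E[g(X)^2]$ for all $g$ that are constant on
neighborhoods. If $k_n$ is unbounded, this extends by uniform approximation to
all bounded Lipschitz $g$, so $\E(A^2\mid X)\lesssim1$. If $k_n$ is bounded,
Eq~\eqref{eq:cov} follows from Eq~\eqref{eq:two}.}
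\begin{equation}\label{eq:cov}
\hat\theta-\orc\lp\Delta_n.
\end{equation}
\end{thm}

Eqs~\eqref{eq:two} \& \eqref{eq:cov} are Eqs (20) \& (22) of FF.
Eq~\eqref{eq:three} implies their Eq (21), whose last term,
$k^{1/2-s_\gamma/d_X}/\sqrt n$, is larger than ours by a factor of
$\sqrt{n/k}$.

This gain also matters for Eq~\eqref{eq:two}. For a general functional,
Appendix A.4 of FF leaves the term $k^{1/2-s_\gamma/d_X}/\sqrt n$ under 2-way
CF as well, and it can exceed $\Delta_n+k/n$ in order (take $r\asymp1$,
$k\asymp\sqrt n$, $s_\alpha=d_X$ and $s_\gamma=d_X/10$). Our smaller term is
always at most $k/n$, so we obtain the bound as they state it.

The same tools bound the error of the oracle itself. This gives the following
form of their Theorem 2 and Corollary 1.

\begin{cor}\label{cor:total}
(Total error) Suppose also that $\|f_0\|\lesssim1$, that $\psi$ is
$s_\psi$-smooth, and that $b$ has degree $\lfloor s_\psi\rfloor$ on
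neighborhoods of diameter $\lesssim r^{-1/d_C}$. Then
$\orc-\psi(\ddot C)\lp r^{-s_\psi/d_C}+\sqrt{r/n}$, and with 3-way CF,
\begin{equation}\label{eq:total}
\hat\theta-\psi(\ddot C)\lp r^{-s_\psi/d_C}+\sqrt{\frac rn}
+k^{-(s_\alpha+s_\gamma)/d_X}+\frac{k^{1-s_\gamma/d_X}}{n}.
\end{equation}
The same holds for the difference between the treatment and control estimates,
with $\tau$ in place of $\psi$. Here smoothness of $\tau$ replaces smoothness
of $\psi$, and the other conditions are imposed on each arm.
\end{cor}

With $k\asymp n^{d_X/(d_X+s_\alpha)}$, the last two terms of
Eq~\eqref{eq:total} are of order $n^{-(s_\alpha+s_\gamma)/(d_X+s_\alpha)}$.
When $s_\gamma<d_X/2$, the best order for the corresponding terms in FF is
$n^{-(s_\alpha+s_\gamma)/(d_X+2s_\alpha)}$.

\section{Discussion}

The proof shows what each structural assumption is for. Independence of the two
training samples is used once, to replace $k/n$ with $\sqrt{kr}/n$. Locality of
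$b$ is used once, to bound the average absolute weight. Locality of $q$ is not
used, so B-splines, wavelets or trigonometric series can serve as the nuisance
basis whenever they satisfy the stated assumptions.

Two questions remain. First, we do not know whether the last term of
Eq~\eqref{eq:three} is necessary. \citet{NR} have a different term for
unconditional estimands, which is smaller. Second, both proofs average over the
profile $\ddot C$, and a bound that is uniform over profiles would need further
work.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write
\[
\epsilon_\eta=k^{-s_\eta/d_X},\qquad\sigma=\sqrt{k/n},\qquad\rho=\sqrt{r/n}.
\]
All of these are at most 1, and
$\Delta_n=\epsilon_\alpha\epsilon_\gamma+\rho(\epsilon_\alpha+\epsilon_\gamma+\sigma)$.

We use one outside result, a special case of the matrix Chernoff inequality
\citep[Theorem 1.1]{Tropp}. If $U_1,\dots,U_n$ are iid in $\mathbb R^d$ with
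$\E(U_iU_i^\top)=I$ and $|U_i|^2\le L$, then
$I/2\preceq n^{-1}\sum_iU_iU_i^\top\preceq2I$ with probability at least
$1-2de^{-n/(7L)}$. By Assumption~\ref{as:basis}, each of the indicators
\[
1_\gamma=1\{\hat\Sigma\succeq I/2\},\qquad
1_\alpha=1\{\tilde\Sigma\succeq I/2\},\qquad
\bar1=1\{\bar G\succeq I/2,\ \Pbar(pp^\top)\preceq2I\}
\]
therefore equals one with probability tending to one.

Define $S(g)=\bar1\,\Pbar(wg)$, so that $\hat\theta-\orc=S(\hat f-f_0)$ when
$\bar1=1$. Let $e_\gamma=J(\hat\gamma-\gamma_0)$ and
$e_\alpha=J(\tilde\alpha-\alpha_0)$. Section~\ref{app:lemmas} gives one lemma
about $S$ and one about these errors. Section~\ref{app:reduce} combines them.

\subsection{Helpful Lemmas}\label{app:lemmas}

Since $\E(pp^\top)=I$, any vector $\xi$ computed from $\mathcal T$ satisfies
$\|p^\top\xi\|^2=\E|\xi|^2$. We call a random function $N$ \emph{diffuse} if
\[
N=p^\top\xi\qquad\text{with}\qquad\E(\xi\xi^\top)\lesssim I/n.
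\]
Taking the trace shows that $\|N\|\lesssim\sigma$ for such a function.

\begin{lem}\label{lem:smoother}
(Final regression) Let $g$ and $h$ be random functions.
\begin{enumerate}
\item[(a)] $\E|S(gh)|\lesssim\|g\|\,\|h\|$.
\item[(b)] If $\E[g(Z)\mid C,\mathcal T]=0$, then
$\E|S(g)|\lesssim\rho\|g\|$.
\item[(c)] If $N=p^\top\xi$ is diffuse and $\xi$ is independent of $g$, then
$\E|S(gN)|\lesssim\rho\|g\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assumption~\ref{as:basis} gives $\bar1|w(c)|\le2\sup|b|^2\lesssim r$. Also,
$w$ is unchanged by a change of basis, and $\bar G$ is block diagonal in a
basis whose members are each supported on one neighborhood. So $w(c)=0$ unless
$\ddot C$ falls in the neighborhood of $c$, which has probability
$\lesssim1/r$. Averaging over $\ddot C$ gives
$\E[\bar1|w(c)|\mid\mathcal T,\bar{\mathbf Z}]\lesssim1$ for every $c$. Hence
$\E|S(gh)|\lesssim\E\,\Pbar|gh|\le\|g\|\,\|h\|$.

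For (b) and (c) it suffices to bound second moments. Since $\E(bb^\top)=I$,
averaging over $\ddot C$ shows that, for any random function $h$,
\begin{equation}\label{eq:coef}
\E[S(h)^2]=\E\left[\bar1\,|\bar G^{-1}\Pbar(bh)|^2\right]
\le4\,\E\left[\bar1\,|\Pbar(bh)|^2\right].
\end{equation}

(b) Given $\mathcal T$, the vector $\Pbar(bg)$ is an average of iid centered
vectors. Thus $\E|\Pbar(bg)|^2=n^{-1}\E(|b|^2g^2)\lesssim\rho^2\|g\|^2$, and
Eq~\eqref{eq:coef} applies.

(c) The $j$th coordinate of $\Pbar(bgN)$ is $u_j^\top\xi$, where
$u_j=\Pbar(b_jgp)$. When $\bar1=1$, Cauchy--Schwarz gives
$(t^\top u_j)^2\le\Pbar(b_j^2g^2)\,\Pbar\{(t^\top p)^2\}\le2\,\Pbar(b_j^2g^2)$
for every unit vector $t$, so $|u_j|^2\le2\,\Pbar(b_j^2g^2)$. Since $\xi$ is
independent of $(g,\bar{\mathbf Z})$, Eq~\eqref{eq:coef} yields
\[
\E[S(gN)^2]\le4\sum_{j=1}^r\E\left[\bar1\,(u_j^\top\xi)^2\right]
\lesssim\frac1n\sum_{j=1}^r\E\left[\bar1\,|u_j|^2\right]
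\le\frac2n\E(|b|^2g^2)\lesssim\rho^2\|g\|^2.\qedhere
\]
\end{proof}

Next we split each nuisance error into a bias, a noise term and a remainder.
Let $\zeta=0$ for the conditional covariance, and let $\zeta=\sigma^2$ for any
other functional.

\begin{lem}\label{lem:nuisance}
(Nuisance errors) For $\eta\in\{\alpha,\gamma\}$ we have
$e_\eta=B_\eta+N_\eta+R_\eta$ whenever $1_\eta=1$. Here $B_\eta$ is nonrandom,
$N_\eta$ and $R_\eta$ depend only on the sample used to estimate $\eta_0$,
$N_\eta$ is diffuse, and
\[
\|B_\eta\|\lesssim\epsilon_\eta,\qquad
\|R_\gamma\|\lesssim\sigma\epsilon_\gamma,\qquad
\|R_\alpha\|\lesssim\sigma\epsilon_\alpha+\zeta.
\]
\end{lem}

\begin{proof}
Fix $\eta$, and write $\Pn$ and $\Sigma$ for the average and the Gram matrix of
its sample. Let $p^\top\delta$ be the $L^2$ projection of $J\eta_0$ onto the
span of $p$, and put $B_\eta=p^\top\delta-J\eta_0$. Then $\E(pB_\eta)=0$, and
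$\|B_\eta\|\lesssim\epsilon_\eta$ by Assumption~\ref{as:approx}.

Let $V=pY$ if $\eta=\gamma$, let $V=v$ if $\eta=\alpha$, and put
$H=V-p\eta_0$. Then $V=pp^\top\delta+H-pB_\eta$. So, when $1_\eta=1$,
\begin{equation}\label{eq:split}
e_\eta=p^\top\Sigma^{-1}\Pn(V)-J\eta_0
=B_\eta+p^\top\Sigma^{-1}\Pn(H)-p^\top\Sigma^{-1}\Pn(pB_\eta).
\end{equation}
The last term, multiplied by $1_\eta$, goes into $R_\eta$. Its squared norm is
at most
\[
4\,\E|\Pn(pB_\eta)|^2=\frac4n\E(|p|^2B_\eta^2)\lesssim\sigma^2\epsilon_\eta^2.
\]
For the middle term of Eq~\eqref{eq:split} there are two cases.

\emph{Regression estimates.} If $\eta=\gamma$, then $H=p\varepsilon$ with
$\varepsilon=J(Y-\gamma_0)$. If $\eta=\alpha$ and the estimand is the
conditional covariance, then $H=p\varepsilon$ with
$\varepsilon=\E(A\mid X)-A$. In both cases $\varepsilon$ has mean zero and
bounded variance given $(X,J)$. Put $\xi=1_\eta\Sigma^{-1}\Pn(H)$. Then
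\[
\E\left[\xi\xi^\top\mid(X_i,J_i)_{i\le n}\right]
\lesssim1_\eta\Sigma^{-1}(\Sigma/n)\Sigma^{-1}\preceq2I/n.
\]
So $N_\eta=p^\top\xi$ is diffuse, and it accounts for the whole middle term.

\emph{General estimates of $\alpha_0$.} Here $\E(H)=0$ by
Assumption~\ref{as:riesz}, and
$\E(HH^\top)\preceq2\E(vv^\top)+2\E(\alpha_0^2pp^\top)\lesssim I$ by
Assumption~\ref{as:moments}. So $N_\alpha=p^\top\xi$ is diffuse for
$\xi=\Pn(H)$. The rest of the middle term is
$p^\top\Sigma^{-1}(I-\Sigma)\xi$, which we multiply by $1_\alpha$ and add to
$R_\alpha$. It remains to show that $\E|(I-\Sigma)\xi|^2\lesssim\sigma^4$.

Write $(I-\Sigma)\xi=n^{-2}\sum_{i,j}M_iH_j$, where $M_i=I-p_ip_i^\top$ and
subscripts index observations. Both $M_i$ and $H_i$ are centered, so
$\E[(M_iH_j)^\top M_{i'}H_{j'}]=0$ if any index appears exactly once. In the
remaining terms, the four indices are all equal or form two pairs. Applying
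Cauchy--Schwarz to the pairing $i=j'$, $j=i'$, we get
\begin{equation}\label{eq:vstat}
\E|(I-\Sigma)\xi|^2\le\frac{\E|M_1H_1|^2}{n^3}
+\frac{|\E(M_1H_1)|^2+2\,\E|M_1H_2|^2}{n^2}.
\end{equation}
Now $\E|H_1|^2\lesssim k$, $|M_1H_1|\lesssim k|H_1|$, and
$\E(M_1^2)=\E(|p|^2pp^\top)-I\lesssim kI$. Therefore
\begin{gather*}
\E|M_1H_1|^2\lesssim k^3,\qquad
\E|M_1H_2|^2=\E[H_2^\top\E(M_1^2)H_2]\lesssim k^2,\\
|\E(M_1H_1)|^2=\sup_{|t|=1}\{\E[(M_1t)^\top H_1]\}^2
\le\sup_{|t|=1}\E|M_1t|^2\,\E|H_1|^2\lesssim k^2.
\end{gather*}
The right side of Eq~\eqref{eq:vstat} is thus
$\lesssim\sigma^6+\sigma^4\lesssim\sigma^4$.
\end{proof}

\subsection{Reducing the error terms}\label{app:reduce}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying out the definition of $\hat f$ gives
$\hat f-f_0=D-e_\alpha e_\gamma$, where
\[
D=\{m(Z,\hat\gamma)-m(Z,\gamma_0)-\alpha_0e_\gamma\}+e_\alpha(Y-\gamma_0).
\]
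By Lemma~\ref{lem:nuisance}, with probability tending to one,
\begin{align}
\hat\theta-\orc={}&S(1_\alpha1_\gamma D)\label{eq:L1}\\
&-S\{(B_\alpha+R_\alpha)(B_\gamma+R_\gamma)\}\label{eq:L2}\\
&-S(B_\alpha N_\gamma)-S(B_\gamma N_\alpha)\label{eq:L3}\\
&-S\{(N_\alpha+R_\alpha)N_\gamma\}-S(R_\gamma N_\alpha).\label{eq:L4}
\end{align}
By Markov's inequality, it is enough to bound the expected absolute value of
each line. Note that every $N_\eta$ and $R_\eta$ has norm $\lesssim\sigma$.

\emph{Line \eqref{eq:L1}.} Both parts of $D$ have mean zero given
$(C,\mathcal T)$. For the first, apply Eq~\eqref{eq:riesz} to $\hat\gamma$ and
to $\gamma_0$. For the second, use $\E[J(Y-\gamma_0)\mid X]=0$.
Assumptions~\ref{as:moments} \& \ref{as:cont} give
$\|1_\alpha1_\gamma D\|\lesssim\|1_\gamma e_\gamma\|+\|1_\alpha e_\alpha\|
\lesssim\epsilon_\alpha+\epsilon_\gamma+\sigma$. So
Lemma~\ref{lem:smoother}(b) gives the bound
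$\rho(\epsilon_\alpha+\epsilon_\gamma+\sigma)$.

\emph{Line \eqref{eq:L2}.} Lemma~\ref{lem:smoother}(a) gives the bound
$(\epsilon_\alpha+\zeta)\epsilon_\gamma$.

\emph{Line \eqref{eq:L3}.} The functions $B_\eta$ are nonrandom, so
Lemma~\ref{lem:smoother}(c) gives the bound
$\rho(\epsilon_\alpha+\epsilon_\gamma)$.

\emph{Line \eqref{eq:L4}.} Under either scheme, Lemma~\ref{lem:smoother}(a)
gives the bound $\sigma^2$. Under 3-way CF, the two factors of each product
come from independent samples, so Lemma~\ref{lem:smoother}(c) gives the bound
$\rho\sigma$.

Under either scheme the total is
$\lesssim\Delta_n+\zeta\epsilon_\gamma+\sigma^2\lesssim\Delta_n+k/n$, which is
Eq~\eqref{eq:two}. Under 3-way CF it is
$\lesssim\Delta_n+\zeta\epsilon_\gamma$. This is Eq~\eqref{eq:three} when
$\zeta=\sigma^2$, and Eq~\eqref{eq:cov} when $\zeta=0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:total}}

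\begin{proof}
Let $\psi^\circ$ equal a Taylor polynomial of $\psi$ on each neighborhood, so
that $\sup|\psi-\psi^\circ|\lesssim r^{-s_\psi/d_C}$. Since $\psi^\circ$ lies
in the span of $b$, least squares reproduces it. So, when $\bar1=1$,
\[
\orc-\psi(\ddot C)=S(f_0-\psi)+S(\psi-\psi^\circ)+(\psi^\circ-\psi)(\ddot C).
\]
The first term is $\lp\rho$ by Lemma~\ref{lem:smoother}(b). The other two are
$\lp r^{-s_\psi/d_C}$, using Lemma~\ref{lem:smoother}(a) with $h=1$. Adding
Eq~\eqref{eq:three} and noting that
$\Delta_n\le\epsilon_\alpha\epsilon_\gamma+3\rho$ gives Eq~\eqref{eq:total}.
For treatment effects, apply the same display to the difference of the two true
pseudo-outcomes, whose mean given $C$ is $\tau(C)$, and apply
Eq~\eqref{eq:three} to each arm.
\end{proof}

\section{The need for conditioning in Assumption~\ref{as:riesz}}
\label{app:example}

Let $X=C$ be uniform on $[0,1]$, let $J=1$, let $Y$ be standard normal and
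independent of $(X,A)$, and let $m(z,\gamma)=\gamma(1-x)$. Then $\gamma_0=0$,
and the unconditional version of Eq~\eqref{eq:riesz} holds with $\alpha_0=1$.
Let $q=b$ consist of $\sqrt k$ times the indicators of $k=r$ equal intervals,
where $k$ is even and $k\asymp\sqrt n$. Take $s_\alpha=s_\gamma=1/2$. Here
$v=q(1-X)$ and $w\ge0$, and Assumptions 1--11 of FF all hold as displayed
there. Each of their three bounds is of order $n^{-1/2}$.

Let $\bar Y_*$ be the average outcome in $\bar{\mathbf Z}$ over the interval
that contains $\ddot C$. With probability tending to one,
\[
\hat\theta-\orc=\{\hat\gamma(1-\ddot C)-\hat\gamma(\ddot C)\}
+\{\tilde\alpha(\ddot C)-1\}\{\bar Y_*-\hat\gamma(\ddot C)\}.
\]
In each sample, this interval and its mirror image each contain
$(n/k)\{1+O_{\mathbb P}(\sigma)\}$ observations. The value
$\tilde\alpha(\ddot C)$ is a ratio of two such counts, while $\bar Y_*$ and
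$\hat\gamma(\ddot C)$ are $O_{\mathbb P}(\sigma)$. So the second term is
$O_{\mathbb P}(\sigma^2)$. The first term is a difference of outcome averages
over two distinct intervals. Given $\ddot C$ and the covariates, it is centered
normal with variance $2\sigma^2\{1+o_{\mathbb P}(1)\}$. Hence
$(\hat\theta-\orc)/\sigma$ converges in law to a centered normal with variance
2. Since $\sigma\asymp n^{-1/4}$, the error is not $O_{\mathbb P}(n^{-1/2})$
under either scheme.

\end{document}
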